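# A SHORT CONVERGENCE PROOF FOR A SECANT TYPE METHOD FOR NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. We give a short self-contained proof of the local convergence of the Secant type method of Shakhno, Gnatyshyn and Iakymchuk. As in their work, the Jacobian at the solution has full column rank, the divided differences satisfy a generalized Lipschitz condition, and the residual and the radius of the ball obey a smallness condition. One identity for two vectors replaces the perturbation theory of pseudoinverse matrices. Convergence is obtained from any two starting points of the ball, under a weaker condition on the radius. The error estimate of the original theorem and its claim about one constant are false as printed. We give counterexamples and prove corrected versions of both.

*Key words.* Nonlinear least squares problem, Secant type method, divided difference, generalized Lipschitz condition, convergence ball.

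## 1. Introduction

Given $F:D\subseteq\mathbb R^d\to\mathbb R^m$ with $m\ge d$, we seek a solution $x_*$ of the problem

$$\min_{x\in D}\ \tfrac12\|F(x)\|^2. \tag{1.1}$$

Shakhno, Gnatyshyn and Iakymchuk [10] proposed the method

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n),\qquad A_n=F(x_n,y_n),\qquad y_n=x_n+\alpha_n(x_{n-1}-x_n). \tag{1.2}$$

Here $F(x,y)$ is a divided difference, $\alpha_n\in[0,1]$, and the iteration starts from two points $x_{-1},x_0$. The choice $\alpha_n\equiv1$ gives the Secant method, and $\alpha_n\equiv0$ gives the Gauss-Newton method [5].

Generalized Lipschitz conditions were used by Wang [11] for Newton's method and by Chen and Li [4] for the Gauss-Newton method. The analysis of (1.2) in [10], like that of the Gauss-Newton method in [6], rests on Wedin's bound for the difference of two pseudoinverse matrices [12]. Related difference methods are treated in [1, 2, 8, 9]. The proof in [1], which follows [9] in its last step, allows any two starting points in a ball. It perturbs the matrix $A_n^TA_n$, and this leads to a different radius, which also depends on the norm of the Jacobian.

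To state the main theorem of [10], put

$$A_*=F'(x_*),\quad \alpha=\|F(x_*)\|,\quad \beta=\|(A_*^TA_*)^{-1}A_*^T\|,\quad \rho_n=\|x_n-x_*\|,\quad G(z)=\int_0^zL(u)\,du,$$

where $L$ is the function in the Lipschitz condition. The hypotheses of [10, Theorem 3.1] include those of our Theorem 3.1 with $c=\sqrt2\,\alpha$. (Two of them, $\Omega\subseteq D$ and $\beta G(2r)<1$, are used in the proof in [10] without being listed.) For starting points in the ball with $\rho_{-1}\le\rho_0$, that theorem asserts that (1.2) converges, that

$$\rho_{n+1}\le\frac{\hat q_1}{\rho_0}\,\rho_{n-1}\rho_n+\hat q_0\,\rho_{n-1}, \tag{1.3}$$

and that $\hat q_0<1$ and $\hat q_1<1$. Here $s_0=(1-\alpha_0)\rho_0+\alpha_0\rho_{-1}$, $t_0=\rho_0+s_0$, and

$$\hat q_0=\frac{\sqrt2\,\alpha\beta^2G(t_0)}{\rho_{-1}(1-\beta G(t_0))},\qquad \hat q_1=\frac{\beta G(s_0)}{1-\beta G(t_0)}. \tag{1.4}$$

**This statement cannot be proved as printed.** Section 5 shows that both (1.3) and $\hat q_0<1$ can fail. For nonzero residual, (1.3) can fail whatever constants are used, even when $\rho_{-1}=\rho_0$.

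In this paper we prove the other two assertions, convergence and $\hat q_1<1$, in full. We also prove (1.3) with $\max\{\rho_{n-1},\rho_n\}$ in place of $\rho_{n-1}$ and with corrected constants whose sum is less than 1. These constants are exactly (1.4) when $\rho_{-1}=\rho_0$ and $c=\sqrt2\,\alpha$. We do not need the ordering of the starting points, the monotonicity of $\{\alpha_n\}$, the rank assumption on $F(x,y)$, or the factor $\sqrt2$.

The simplification comes from multiplying the normal equations of one step by the new error $x_{n+1}-x_*$. After that, two vectors have to be compared instead of two pseudoinverse matrices. The whole proof consists of Lemma 2.2 and one induction, and it uses no quoted result.

## 2. Definitions and an auxiliary lemma

Vector norms are Euclidean, and matrix norms are the induced ones.

**Definition 2.1** *A divided difference of $F$ on a set $\Omega$ is a family of $m\times d$ matrices $F(x,y)$, $x,y\in\Omega$, such that $F(x,x)=F'(x)$ and*

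$$F(x)-F(y)=F(x,y)(x-y). \tag{2.1}$$

*It satisfies the generalized Lipschitz condition with a positive nondecreasing function $L$ if*

$$\|F(x,y)-F(x',y')\|\le G(\|x-x'\|+\|y-y'\|)\qquad\text{for all }x,y,x',y'\in\Omega. \tag{2.2}$$

The function $G$ is strictly increasing, and

$$G(\theta z)=\theta\int_0^zL(\theta u)\,du\le\theta\,G(z),\qquad 0\le\theta\le1. \tag{2.3}$$

**Lemma 2.2** *Let $A_*$ have full column rank, let $\beta=\|(A_*^TA_*)^{-1}A_*^T\|$, and let $A_*^Tb=0$. If $\|A-A_*\|\le\delta$ and $\beta\delta<1$, then $A$ has full column rank, and $A^T(Ae+b-g)=0$ implies*

$$\|e\|\le\frac{\beta\|g\|+\beta^2\delta\|b\|}{1-\beta\delta}. \tag{2.4}$$

*Proof.* For any $e$ put $v=Ae$ and $w=A_*e$. Since $e=(A_*^TA_*)^{-1}A_*^Tw$, we have $\|e\|\le\beta\|w\|$. Therefore

$$\|v-w\|\le\delta\|e\|\le\beta\delta\|w\|,\qquad \beta\|v\|\ge\beta\|w\|-\beta\delta\|e\|\ge(1-\beta\delta)\|e\|. \tag{2.5}$$

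In particular, $A$ has full column rank.

Now let $e\ne0$ satisfy the equation. Then $v,w\neq0$, and we put $\lambda=\|v\|^2/\|w\|^2$. Expanding the squares and using (2.5) gives

$$\|v-\lambda w\|^2=\lambda\|v-w\|^2\le\beta^2\delta^2\|v\|^2. \tag{2.6}$$

Multiply the equation by $e^T$. Since $w^Tb=0$, we get

$$\|v\|^2=v^Tg-(v-\lambda w)^Tb\le\|v\|\,\bigl(\|g\|+\beta\delta\|b\|\bigr).$$

Dividing by $\|v\|$ and using the second inequality in (2.5) gives (2.4). □

Inequality (2.4) is not new: it is essentially a special case of Wedin's perturbation theorem for linear least squares [12], [7, Theorem 20.1]. The usual proof compares two orthogonal projectors of equal rank. Here that step is replaced by the equality in (2.6), which is the classical symmetry identity for inversion in a sphere [3, Chapter 1].

## 3. Convergence of method (1.2)

We write $\sigma_n=\|y_n-x_*\|$ and $M_n=\max\{\rho_{n-1},\rho_n\}$, and we put

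$$s=(1-\alpha_0)\rho_0+\alpha_0M_0,\qquad t=\rho_0+s.$$

**Theorem 3.1** *Let $\Omega=\{x\in\mathbb R^d:\|x-x_*\|<r\}\subseteq D$, and suppose that:*

1) *$x_*$ solves (1.1), and $A_*=F'(x_*)$ exists and has full column rank;*

2) *$F$ has a divided difference on $\Omega$ that satisfies (2.2) with $L$ positive and nondecreasing;*

3) *$\beta G(2r)<1$ and, for some $c\ge\alpha$,*

$$\frac{\beta G(r)}{1-\beta G(2r)}+\frac{c\beta^2G(2r)}{r(1-\beta G(2r))}\le1. \tag{3.1}$$

*Then for all $x_{-1},x_0\in\Omega$ and all $\alpha_n\in[0,1]$, method (1.2) is well defined, stays in $\Omega$ and converges to $x_*$. If $s=0$, then $x_n=x_*$ for all $n\ge0$. If $s>0$, then the constants*

$$q_0=\frac{2c\beta^2G(t)}{t(1-\beta G(t))},\qquad q_1=\frac{\beta G(s)}{1-\beta G(t)} \tag{3.2}$$

*satisfy $q:=q_0+q_1<1$, and for all $n\ge0$*

$$\rho_{n+1}\le\frac{q_1}{s}\,\sigma_n\rho_n+q_0\,\frac{\rho_n+\sigma_n}{2}\le\frac{q_1}{s}\,M_n\rho_n+q_0M_n,\qquad \rho_n\le q^{\lceil n/2\rceil}M_0. \tag{3.3}$$

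*Proof.* Since $x_*$ is an interior minimizer, $A_*^TF(x_*)=0$. The definitions give $\sigma_n\le(1-\alpha_n)\rho_n+\alpha_n\rho_{n-1}\le M_n$, and hence

$$\sigma_0\le s,\qquad \rho_0\le t/2\le s<r.$$

If $s=0$, then $x_0=y_0=x_*$ and $A_0=A_*$, so the iteration stays at $x_*$.

Let $s>0$. We have $G(s)<G(r)$ and $G(t)<G(2r)$, and (2.3) gives $2G(t)/t\le G(2r)/r$. Thus $q$ is strictly less than the left side of (3.1), and $q<1$.

We show by induction that

$$\rho_n\le t/2,\qquad \sigma_n\le s,\qquad \rho_n+\sigma_n\le t. \tag{3.4}$$

This holds for $n=0$. Suppose it holds for some $n$, so that $x_n,y_n\in\Omega$. Put $g=(A_n-F(x_n,x_*))(x_n-x_*)$. By (2.2) and (2.3),

$$\|g\|\le\frac{G(s)}{s}\,\sigma_n\rho_n,\qquad \|A_n-A_*\|\le\delta:=\frac{G(t)}{t}(\rho_n+\sigma_n)\le G(t)<\frac1\beta.$$

By Lemma 2.2, $A_n$ has full column rank, so $x_{n+1}$ is defined. By (1.2) and (2.1),

$$0=A_n^T\bigl(A_n(x_{n+1}-x_n)+F(x_n)\bigr)=A_n^T\bigl(A_n(x_{n+1}-x_*)+F(x_*)-g\bigr).$$

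Hence (2.4) with $b=F(x_*)$ gives the first inequality in (3.3).

That inequality and (3.4) yield $\rho_{n+1}\le qt/2\le t/2$. Consequently $\sigma_{n+1}\le M_{n+1}\le t/2\le s$, and (3.4) holds for $n+1$.

Finally, $\rho_n,\sigma_n\le M_n$ gives the second inequality in (3.3). Together with $\sigma_n\le s$, it also gives $\rho_{n+1}\le q\max\{\rho_{n-1},\rho_n\}$. Therefore $\rho_n\le q^{\lceil n/2\rceil}M_0\to0$. □

## 4. Corollaries

**Corollary 4.1** *Under the hypotheses of Theorem 3.1, let $\alpha=0$ and $s>0$. Then $\rho_{n+1}\le q_1\rho_n$ for $n\ge0$, and the R-order of convergence is at least $(1+\sqrt5)/2$.*

*Proof.* We may take $c=0$, so that $q_0=0$. The first claim follows from (3.3) and $\sigma_n\le s$. It gives $M_n=\rho_{n-1}$ for $n\ge1$. The numbers $d_n=q_1\rho_n/s$ therefore satisfy $d_0,d_1\le q_1<1$ and $d_{n+1}\le d_nd_{n-1}$ for $n\ge1$. Hence $d_n\le q_1^{\varphi_n}$, where $\varphi_0=\varphi_1=1$ and $\varphi_{n+1}=\varphi_n+\varphi_{n-1}$. □

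The next corollary returns to the constants of [10].

**Corollary 4.2** *Let the hypotheses of Theorem 3.1 hold with $c=\sqrt2\,\alpha$, and let $\rho_{-1},\rho_0>0$. Then $\hat q_1<1$. Moreover:*

1) *if $\rho_0\le\rho_{-1}$, then $\hat q_0+\hat q_1<1$;*

2) *if $\rho_0\le\rho_{-1}$ and $\alpha=0$, then (1.3) holds for all $n\ge0$;*

3) *if $\rho_0=\rho_{-1}$, then (1.3) holds for all $n\ge0$ with $M_n$ in place of $\rho_{n-1}$. In particular, it holds as printed whenever $\rho_n\le\rho_{n-1}$.*

*Proof.* Since $s_0\le s$ and $t_0\le t$, we have $\hat q_1\le q_1<1$. If $\rho_0\le\rho_{-1}$, then $s=s_0$ and $t=t_0$. In that case

$$\hat q_1=q_1,\qquad \hat q_0=\frac{t}{2\rho_{-1}}\,q_0\le q_0,$$

with $\hat q_0=q_0$ if $\rho_0=\rho_{-1}$. This proves 1). Claims 2) and 3) follow from (3.3) and $s\ge\rho_0$. In case 2) we also use $M_n=\rho_{n-1}$, which holds for $n=0$ by assumption and for $n\ge1$ by Corollary 4.1. □

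**Corollary 4.3** *Let $\Omega\subseteq D$, and let conditions 1) and 2) of Theorem 3.1 hold with a constant $L$. If*

$$0<r\le\frac{1-2\alpha\beta^2L}{3\beta L},$$

*then method (1.2) converges to $x_*$ from any $x_{-1},x_0\in\Omega$.*

*Proof.* Here $\beta G(2r)\le2/3$, and the stated bound on $r$ is (3.1) with $c=\alpha$. □

The corresponding radius in [10, Corollary 5.1] has $2\sqrt2$ in place of $2$.

## 5. Numerical examples

The examples show why the statement in [10] has to be corrected; the proofs above do not depend on them. We use a one-variable test problem of the kind that is standard for the Gauss-Newton method:

$$F(x)=(x,\ \alpha+x^2)^T,\qquad x\in\mathbb R,\quad\alpha\ge0.$$

Here $x_*=0$, $\beta=1$, $F(x,y)=(1,\ x+y)^T$ and $L\equiv1$. Condition 3) becomes $3r+2c\le1$, and method (1.2) becomes

$$x_{n+1}=\frac{(x_n+y_n)(x_ny_n-\alpha)}{1+(x_n+y_n)^2}. \tag{5.1}$$

In Examples 5.1-5.4 we take $r=0.2$ and $\alpha\in\{0,\,0.1\}$. Then $3r+2\sqrt2\,\alpha<1$, and all assumptions of [10, Theorem 3.1] on $F$, $r$ and $\{\alpha_n\}$ hold. Examples 5.1-5.3 also satisfy its condition $\rho_{-1}\le\rho_0$.

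**Example 5.1** *(The bound $\hat q_0<1$ fails.)* Let $\alpha=0.1$, $\alpha_n\equiv1$, $x_{-1}=0.01$ and $x_0=0.1$. Then

$$\hat q_0=\frac{\sqrt2\cdot0.1\cdot0.11}{0.01\cdot0.89}>1.7.$$

**Example 5.2** *(Estimate (1.3) fails for zero residual.)* Let $\alpha=0$, $\alpha_n\equiv0$, $x_{-1}=0.01$ and $x_0=0.1$. Then $\hat q_0=0$ and $\hat q_1=1/8$, so (1.3) with $n=0$ requires $\rho_1\le1/800$. But (5.1) gives $x_1=1/520$.

**Example 5.3** *(No choice of constants saves (1.3).)* Let $\alpha=0.1$, $\alpha_n\equiv1$ and $x_0=-x_{-1}=0.1$. By (5.1),

$$x_1=0,\qquad x_2=-\frac{\alpha x_0}{1+x_0^2}\ne0,\qquad x_3=-\frac{\alpha x_2}{1+x_2^2}\neq0.$$

For $n=2$, the right side of (1.3) vanishes and the left side does not. Since $\rho_{-1}=\rho_0$, reversing the ordering of the starting points does not help.

**Example 5.4** *(The constant $\hat q_0$ must be changed even after $M_n$ is inserted.)* Let $\alpha=0.1$, $\alpha_n\equiv0$ and $x_{-1}=0.1$, and let $x_0\to0^+$. Then $\hat q_0,\hat q_1\to0$, while $\rho_1/\rho_0\to0.2$ and $\rho_2/\rho_0\to0.04$. For small $x_0$ we have $M_1=\rho_0$, and the inequality $\rho_2\le\hat q_1M_1\rho_1/\rho_0+\hat q_0M_1$ fails.

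**Example 5.5** *(The requirement $c\ge\alpha$ cannot be replaced by $c\geq\theta\alpha$ with $0\le\theta<1$.)* Choose $\alpha>1/2$ with $2\theta\alpha<1$, and let $c=\theta\alpha$ and $\alpha_n\equiv0$. For small $r$ we have $3r+2c\le1$. Also, by (5.1), for small $r$,

$$\frac{|x_{n+1}|}{|x_n|}=\frac{2|\alpha-x_n^2|}{1+4x_n^2}>1\qquad\text{whenever }0<|x_n|<r.$$

So no sequence with $x_0\ne0$ stays in $\Omega$ and converges to $x_*$.

## 6. Conclusion

Under the generalized Lipschitz condition, the local convergence of method (1.2) follows from the normal equations, the identity (2.6) and one induction. The argument covers the whole convergence ball of [10] and allows the factor $\sqrt2$ in the radius condition to be replaced by 1, which is the smallest possible value. The printed estimate (1.3) is false in general. Estimate (3.3) takes its place and is valid for every pair of starting points in the ball, apart from the trivial case in which the iteration stays at $x_*$.
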